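# A short proof of the Big-M bounds for cross-validated model selection in regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The subset of regressors with the smallest cross-validation error can be found by a mixed-integer quadratic program. Its Big-M form needs bounds that hold for all admissible subsets at once, and the main theorem of Kreber (2019b) supplies them in closed form. We give a shorter, self-contained proof with the same constants and the same assumptions. The normal equations express one number both as a linear and as a quadratic function of the coefficients. Comparing the two expressions gives the central estimate without solving any regression problem. The whole proof takes five applications of the Cauchy–Schwarz inequality and one of the inequality of arithmetic and geometric means. The same identity shows that every Big-M range can be halved if there is no cardinality constraint.

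**Keywords** Subset Selection · Cross-Validation · Ridge Regression · Big-M Constants · Cauchy–Schwarz Inequality

## 1 Introduction

Let $y=X\beta^0+\epsilon$ be a linear regression model with design matrix $X\in\mathbb R^{n\times p}$, and suppose that only a few columns of $X$ influence the response. One way to find them is to minimize the cross-validation error over all subsets of columns. Kreber (2019a,b) and Takano and Miyashiro (2020) independently expressed this task as a mixed-integer program with logical constraints: an excluded variable has coefficient zero, and an included variable satisfies its normal equation. Mori et al. (2026) use the same device for classification.

To turn the logical constraints into linear inequalities, one has to bound the coefficients and the residuals of the normal equations. Bertsimas et al. (2016), Xie and Deng (2020) and Cory-Wright and Gómez (2023) give related bounds for the subset with the best training error. Here the bounds must cover every subset of at most $k$ variables, however poorly it fits. Such bounds are the main theoretical result of Kreber (2019b). His Theorem 3.7 treats the coefficients, and its companion, Theorem 3.8, treats the residuals. We prove both.

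### 1.1 Model constants via the optimal ridge loss

The only earlier proof we know is that of Kreber (2019b). That paper draws on the dissertation (Kreber 2019a), which we have not consulted. In the numbering of the paper, the proof has four stages.

1. An orthogonality relation expresses the regularized norm of the fitted values through the optimal ridge loss (Lemma 3.1).
2. The ridge problem is solved explicitly, and its loss is rewritten by the Sherman–Morrison–Woodbury formula. The loss is then bounded below using the square root of an $n\times n$ matrix (Lemma 3.2, Corollary 3.3).
3. A pseudoinverse passes from this norm to single coefficients (Theorem 3.5). Two bounds of Robinson and Wathen (1992) are quoted without proof (Proposition 3.4).
4. These steps need a uniform positive penalty. General penalties are reduced to that case by showing that two optimization problems have the same minimizers (Lemma 3.6).

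### 1.2 Critique of this route

Stages 1, 2 and 4 serve only to bound one quadratic form in the coefficients. They do so through the optimal loss, which brings in a matrix inverse for each subset. This detour is unnecessary. The form is a sum of two nonnegative terms, and one application of the Cauchy–Schwarz inequality to each term gives exactly Kreber's constant.

### 1.3 Contribution

- We replace stages 1, 2 and 4 by this direct estimate (Lemma 3.1).
- We prove the two quoted matrix bounds in a few lines (Lemma 3.2), so that the proof rests only on textbook linear algebra.
- We show that all ranges can be halved when $k=p$ (Proposition 4.1).

Several ingredients are due to others. The constants, the identities (5) below and the plan of bounding a quadratic form before its coordinates are Kreber's. Splitting a diagonal matrix off the Gram matrix is familiar from perspective relaxations (Dong et al. 2015). For a uniform penalty, the inequality of Lemma 3.1 can also be extracted from the dual bound of Liu et al. (2023, Theorem 3.1) by a suitable choice of the dual vector. Our proof needs no duality. It combines two estimates in the manner of parallel addition (Anderson and Duffin 1969).

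We claim no novelty for Lemma 3.2. Its first part is the Kantorovich inequality with a standard proof (see Marshall and Olkin 1990), and its second part is a Gauss–Radau moment bound (see Golub and Meurant 1994). Proposition 4.1 uses the ellipsoid of restricted least squares estimates described by Leamer (1978).

### 1.4 Structure

Section 2 states the programs and the constants. Section 3 contains the complete proof. Section 4, on which the proof does not depend, discusses how tight the constants are.

## 2 A mixed-integer formulation and its constants

We write $[p]=\{1,\dots,p\}$, $e_i$ for the $i$-th unit vector, $X_i$ for the $i$-th column of $X$, and $\|\cdot\|$ for the Euclidean norm. The operator $\max_{[k]}$ sums the $k$ largest members of a family of numbers.

Each fold $l\in[N]$ has training data $\bar X^{(l)},\bar y^{(l)}$ and validation data $X^{(l)},y^{(l)}$. Let $k\in[p]$, let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$ with all $\gamma_i\ge0$, and put

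$$A^{(l)}:=(\bar X^{(l)})^\top\bar X^{(l)}+\Gamma,\qquad b^{(l)}:=(\bar X^{(l)})^\top\bar y^{(l)}.$$

The program with logical constraints is

$$\begin{aligned}
\min\quad&\frac1N\sum_{l=1}^N\|X^{(l)}\beta^{(l)}-y^{(l)}\|^2\\
\text{s.t.}\quad&z_i=0\ \Rightarrow\ \beta_i^{(l)}=0&&\forall i\in[p],\ l\in[N]\\
&z_i=1\ \Rightarrow\ (A^{(l)}\beta^{(l)}-b^{(l)})_i=0&&\forall i\in[p],\ l\in[N]\\
&\mathbf 1^\top z\le k,\quad z\in\{0,1\}^p,\quad\beta^{(1)},\dots,\beta^{(N)}\in\mathbb R^p.
\end{aligned}\tag{P}$$

For $S=\{i:z_i=1\}$, the implications say that $\beta^{(l)}$ vanishes outside $S$ and that $\beta^{(l)}_S$ solves the ridge normal equations for the columns in $S$. The objective is therefore the cross-validation error of $S$. This is Kreber's Theorem 2.1.

The Big-M program (Q) replaces the two implications by

$$\begin{gathered}
-L_i^{(l)}z_i\le\beta_i^{(l)}\le L_i^{(l)}z_i,\\
-m_i^{(l)}(1-z_i)\le(A^{(l)}\beta^{(l)}-b^{(l)})_i\le M_i^{(l)}(1-z_i).
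\end{gathered}\tag{Q}$$

Whatever the constants, a feasible point of (Q) is feasible for (P). The constants are *valid* if the converse holds.

### 2.1 Assumptions on the data

Like Kreber, we assume that every $A^{(l)}$ is positive definite. Some or all penalties may be zero, so an unpenalized intercept is allowed.

The folds can be treated separately. We fix one, drop the superscript $(l)$, and set $\tau:=\lambda_{\min}(A)$ and $\rho:=\lambda_{\max}(A)$. We call $\beta\in\mathbb R^p$ a *subset fit* if there is a set $S\subseteq[p]$ with $|S|\le k$ such that

$$\beta_j=0\quad(j\notin S),\qquad(A\beta-b)_j=0\quad(j\in S).\tag{1}$$

Every feasible point of (P) gives a subset fit in each fold.

### 2.2 Definition of the constants

Choose any $r$ with $0<r<\tau$. Take a singular value decomposition $\begin{bmatrix}\bar X\\\sqrt\Gamma\end{bmatrix}=U\Sigma V$. The matrix $D:=\Sigma^\top\Sigma-rI$ is diagonal with positive diagonal entries. Put

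$$\tilde X:=D^{1/2}V,\qquad\tilde y:=D^{-1/2}\Sigma^\top U^\top\begin{pmatrix}\bar y\\0\end{pmatrix}.$$

With $u:=\|\tilde y\|^2$ and $v:=\frac1r\max_{[k]}\{(\tilde X_j^\top\tilde y)^2:j\in[p]\}$, define

$$C:=u-\frac{u^2}{u+v}=\frac{uv}{u+v}.\tag{2}$$

Further, let $G_i:=\min\{g_i^1,g_i^2\}$, where

$$g_i^1:=\frac{(\tau+\rho)^2}{4\tau\rho A_{ii}},\qquad
g_i^2:=\frac1\tau-\frac{(A_{ii}-\tau)^2}{\tau\big(\sum_jA_{ij}^2-\tau A_{ii}\big)}.$$

A quotient $0/0$ is read as $0$. Since $A_{ii}=\|\bar X_i\|^2+\gamma_i$, Kreber's constants are

$$L_i:=\sqrt{G_iC},\qquad M_i:=\sqrt{A_{ii}C}-b_i,\qquad m_i:=\sqrt{A_{ii}C}+b_i.\tag{3}$$

### 2.3 Remarks on the statement

Where the printed statements of Kreber (2019b) contain slips of notation, we follow their proofs.

- The eigenvalues are those of the training matrix $A$. His Theorem 3.7 omits the bars that mark the training data, and Section 4.2 shows that they are needed.
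- The response is padded with $p$ zeros, and the ridge parameter in the formula for $C$ is $r$.
- The last term of $M_i$ and $m_i$ is the scalar $b_i=\bar X_i^\top\bar y$. His Theorem 3.8 omits the index.

## 3 Validity of the model constants

We use the Cauchy–Schwarz inequality in the form

$$(x^\top Pw)^2\le(x^\top Px)(w^\top Pw),\tag{CS}$$

which holds for every symmetric positive semidefinite matrix $P$. We bound first $\beta^\top A\beta$ and then the diagonal of $A^{-1}$. The theorem follows from these two estimates.

### 3.1 Bound on the regularized fitted values

**Lemma 3.1** *Every subset fit satisfies $\beta^\top A\beta\le C$.*

*Proof* By (1), each product $\beta_j(A\beta-b)_j$ is zero. Hence

$$q:=\beta^\top A\beta=b^\top\beta.\tag{4}$$

Multiplying out the definitions of $\tilde X$ and $\tilde y$ gives

$$\tilde X^\top\tilde X=V^\top DV=A-rI,\qquad
\tilde X^\top\tilde y=(U\Sigma V)^\top\begin{pmatrix}\bar y\\0\end{pmatrix}=b.\tag{5}$$

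In particular, $q=\|\tilde X\beta\|^2+r\|\beta\|^2$, and $\|b_S\|^2\le rv$ because $|S|\le k$. We now estimate the linear expression in (4) in two ways, using (CS) with $P=I$:

$$q^2=(\tilde y^\top\tilde X\beta)^2\le u\,\|\tilde X\beta\|^2,\qquad
q^2=(b_S^\top\beta_S)^2\le v\,r\|\beta\|^2.$$

Adding $v$ times the first inequality to $u$ times the second yields

$$(u+v)\,q^2\le uv\,q.$$

If $q=0$, the claim holds because $C\ge0$. Otherwise $u>0$ by the first inequality, and we divide by $(u+v)q$. □

### 3.2 Bound on the diagonal of the inverse

**Lemma 3.2** (Robinson and Wathen 1992) *For every $i\in[p]$ we have $(A^{-1})_{ii}\le G_i$.*

*Proof* Write $a:=A_{ii}$ and $h:=(A^{-1})_{ii}$. Each eigenvalue $t$ of $A$ satisfies $(t-\tau)(\rho-t)\ge0$, that is, $t+\tau\rho/t\le\tau+\rho$. So $(\tau+\rho)I-A-\tau\rho A^{-1}$ is positive semidefinite, and its $i$-th diagonal entry is nonnegative. Therefore

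$$4\tau\rho\,ah\le(a+\tau\rho h)^2\le(\tau+\rho)^2,$$

which gives $h\le g_i^1$.

The matrix $P=I-\tau A^{-1}$ is also positive semidefinite. With $x=e_i$ and $w=Ae_i$, inequality (CS) reads

$$(a-\tau)^2\le(1-\tau h)\Big(\sum_jA_{ij}^2-\tau a\Big).$$

Both factors on the right are nonnegative. If the second is positive, dividing by it gives $h\le g_i^2$. If it is zero, then $a=\tau$ and $g_i^2=1/\tau\ge h$. □

### 3.3 The Big-M constants

**Theorem 3.3** (Kreber 2019b, Theorems 3.7 and 3.8) *Let $A$ be positive definite and $0<r<\tau$. With the constants (3), every subset fit satisfies*

$$|\beta_i|\le L_i\qquad\text{and}\qquad-m_i\le(A\beta-b)_i\le M_i\qquad\text{for all }i\in[p].$$

*If the constants are chosen in this way in every fold, then (P) and (Q) have the same feasible set.*

*Proof* Inequality (CS) with $P=A$, once for $w=A^{-1}e_i$ and once for $w=e_i$, shows that every $x\in\mathbb R^p$ satisfies

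$$x_i^2\le(A^{-1})_{ii}\;x^\top Ax,\qquad(Ax)_i^2\le A_{ii}\;x^\top Ax.\tag{6}$$

For $x=\beta$, Lemmas 3.1 and 3.2 give $|\beta_i|\le\sqrt{G_iC}$ and $|(A\beta)_i|\le\sqrt{A_{ii}C}$. These are the claimed bounds.

Now take a feasible point of (P). If $z_i=1$, the $i$-th residual is zero and $|\beta_i|\le L_i$. If $z_i=0$, then $\beta_i=0$ and the residual lies in $[-m_i,M_i]$. The point is thus feasible for (Q). The converse was noted in Section 2. □

The proof uses $\tilde X$, $\tilde y$ and $r>0$ only through (5). For a uniform penalty $\Gamma=\lambda I$ with $\lambda>0$, these identities also hold for $(\tilde X,\tilde y,r)=(\bar X,\bar y,\lambda)$. The same lines therefore prove Kreber's Corollary 3.3 and Theorem 3.5.

The singular value decomposition appears only because the original constant is defined by it. The matrix $\tilde X$ of Section 2.2 is invertible, so (5) gives

$$u=b^\top(A-rI)^{-1}b,\qquad v=\tfrac1r\max\nolimits_{[k]}\{b_j^2:j\in[p]\}.\tag{7}$$

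## 4 Tightness of the constants

### 4.1 Selection without a cardinality constraint

Cross-validation can choose the number of variables by itself, so the case $k=p$ is of particular interest. In this case, identity (4) halves the length of both ranges in Theorem 3.3.

**Proposition 4.1** *Let $k=p$ and $\beta^*:=A^{-1}b$. Every subset fit satisfies, for all $i\in[p]$,*

$$\frac{\beta_i^*-L_i}2\le\beta_i\le\frac{\beta_i^*+L_i}2,\qquad
-\frac{m_i}2\le(A\beta-b)_i\le\frac{M_i}2.$$

*Proof* The vector $\beta^*$ is the subset fit for $S=[p]$. Put $x:=2\beta-\beta^*$. By (4) and Lemma 3.1,

$$x^\top Ax=4(\beta^\top A\beta-b^\top\beta)+(\beta^*)^\top A\beta^*=(\beta^*)^\top A\beta^*\le C.$$

Then (6) and Lemma 3.2 give $|x_i|\le L_i$ and $|(Ax)_i|\le\sqrt{A_{ii}C}$. The claim follows from $2\beta=\beta^*+x$ and $2(A\beta-b)=Ax-b$. □

### 4.2 An example with two variables

Let $k=p=2$, $\Gamma=0$ and

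$$\bar X=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad\bar y=\begin{pmatrix}1\\1\end{pmatrix},
\qquad\text{so that}\qquad
A=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\quad b=\begin{pmatrix}1\\1\end{pmatrix}.$$

Here $\tau=1$ and $\rho=9$, and $\beta=(1,1)^\top$ is a subset fit. By (7), $u=2/(1-r)$ and $v=2/r$, so $C=2=\beta^\top A\beta$ for every $r\in(0,1)$. Also $(A^{-1})_{ii}=g_i^1=g_i^2=5/9$. Both lemmas thus hold with equality.

The example also justifies the first correction in Section 2.3. Let the validation design be the identity matrix. If the eigenvalues were taken from it, we would get $g_1^1=1/5$ and hence $L_1^2\le2/5<1=\beta_1^2$. This failure persists when the whole design is divided by $\sqrt6$ to normalize its columns.

## 5 Conclusion

We proved that Kreber's Big-M constants are valid for every cardinality bound, every admissible shift $r$ and all nonnegative penalties with positive definite training matrices. The proof rests on the identity $\beta^\top A\beta=b^\top\beta$ and the splitting $A=(A-rI)+rI$. It needs no explicit ridge solution, Woodbury formula, pseudoinverse or equivalence of optimization problems, and it includes the matrix bounds that were previously quoted. Without a cardinality constraint, the same identity halves all ranges. We have not tested how this affects solution times.
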